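# On the Price of a Straight Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal straightening asks a world model to move smoothly through its latent space. Timor et al. (2026) formalize this by requiring the latent velocity map to be $\varepsilon$-Lipschitz. We ask which environments admit such a model, and in how many latent dimensions. For finite deterministic MDPs, the answer is governed by irreversibility. We define a merge rate $h$ and prove that the least dimension lies between $h/\varepsilon-O(1)$ and $2h/\varepsilon+O(1)$. When $h=0$, two dimensions suffice for every $\varepsilon$. This covers every MDP whose actions are permutations, including Rubik's cube. A second construction determines the dimension of a walled gridworld room up to an additive constant, with the logarithm of the golden ratio as the leading coefficient. For systems without actions, with finitely many reward values and an arbitrary state space, the dimension is $2h_{\mathrm{top}}/\varepsilon+O(1)$, where $h_{\mathrm{top}}$ is the entropy of the reward sequences.

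## 1 Introduction

A latent world model encodes an initial state, advances the code under a sequence of actions, and reads rewards from the resulting rollout (Hafner et al., 2025). Wang et al. (2026) improve planning in such models by penalizing the angle between consecutive latent displacements. Timor et al. (2026, Proposition 1) identify a quantity that controls this penalty. If the latent velocity map $v(z)=\hat f(z)-z$ is $\varepsilon$-Lipschitz, the curvature loss is at most $\varepsilon^2/(2(1-\varepsilon))$.

These results describe what a small $\varepsilon$ provides. They do not say whether a model with small $\varepsilon$ can still predict the right rewards. There is reason for doubt: such a model brings two latent states together only slowly, whereas a wall can merge two true states in one step.

We address three questions. What prevents an environment from being straightened? How many latent dimensions overcome the obstacle? What changes for chaotic systems with infinitely many states?

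**Our contribution.** We study $D_\varepsilon$, the least dimension of a model that reproduces all rewards and has $\varepsilon$-Lipschitz velocity.

1. **Obstruction.** Proposition 1 shows that a merge rate $h$ limits the horizon of every low-dimensional straight model, including approximate ones.
2. **Construction.** Theorem 1 shows that merging is the only obstruction for finite MDPs. It determines $D_\varepsilon$ within a factor $2+o(1)$ when $h>0$ and gives $D_\varepsilon\le2$ when $h=0$.
3. **Walls.** Theorem 2 attains the lower bound up to an additive constant in gridworld rooms (Corollary 2). A wall with continuous step sizes cannot be straightened in any finite dimension (Corollary 3).
4. **Chaos.** Theorem 3 determines $D_\varepsilon$ up to an additive constant for systems without actions and with finitely many reward values.

**Notation.** An MDP has states $\mathcal S$, actions $\mathcal A$, deterministic dynamics $f$ and reward $r$. The discount plays no role. A *history* $\omega=(s_0,a_0,\dots,a_{t-1})$ has length $t$ and current state $s(\omega)=s_t$, and $\omega a$ is its extension by $a$. Every state may be initial.

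We assume that finite MDPs are *reduced*: any two distinct states yield different rewards under some common action sequence. Identifying states that fail this test does not change $D_\varepsilon$. Norms are Euclidean, $\log$ is the natural logarithm, $0<\varepsilon<1$, and
$$\chi_+:=\log(1+\varepsilon),\qquad \chi_-:=-\log(1-\varepsilon).$$
Both satisfy $1/\chi_\pm=1/\varepsilon+O(1)$. Asymptotic statements fix the MDP and let $\varepsilon\to0$.

## 2 Related work

Wang et al. (2026) call a linear model $z\mapsto Az+Ba$ $\varepsilon$-straight when $\|A-I\|\le\varepsilon$, and bound the condition number of its planning Hessian. Timor et al. (2026) introduce the nonlinear condition that we use, and Fu and Ning (2026) develop a straightening method for sampling-based planners. These works study the benefits of straightness. Theorems 1–3 determine when it is attainable, and we know of no earlier bounds on the dimension it requires.

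Reproducing the rewards of a finite MDP is a state-tracking problem. Results for transformers and linear recurrences turn on algebraic properties, such as solvability, or on the allowed eigenvalues (Liu et al., 2023; Grazzi et al., 2025). With state-dependent transitions, one planar rotation block tracks every finite group (*Orbit*, arXiv:2612.47027). Unlike that construction, Theorem 1 keeps every transition within Lipschitz distance $\varepsilon$ of the identity. Solvability turns out not to matter under this constraint.

The cost of merging states is a theme of reversible computation (Landauer, 1961; Bennett, 1973). Holzer et al. (2015) characterize reversible regular languages by a forbidden pattern and make automata reversible by copying states. Ouldridge and Wolpert (2022) separate thermodynamically cheap and costly languages by invertibility of the minimal automaton. We borrow the copying idea. Unlike these works, we show that the growth rate of the number of copies determines a Euclidean dimension.

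For autonomous systems, a small Lipschitz constant excludes short periods (Yorke, 1969; Busenberg et al., 1989). Dimension is also bounded below by entropy divided by expansion and contraction rates (Young, 1982; Fathi, 1989), and the lower bound in Theorem 3 is a version of this classical argument. Roth and Roth (2018) study when a change of metric makes such an inequality tight. Unlike a free choice of metric, our upper bound works in Euclidean space and controls $\hat f-\mathrm{id}$.

## 3 The obstruction to straightening

What must a straight model do when two true states merge? We first fix the class of models.

**Definition 1 (straight latent model).** A latent model of dimension $D\ge1$ consists of an encoder $\phi:\mathcal S\to\mathbb R^D$, dynamics $\hat f:\mathbb R^D\times\mathcal A\to\mathbb R^D$, and a reward $\hat r(z,a)$ that is $L_r$-Lipschitz in $z$ for some $0<L_r<\infty$. Its rollouts are $z_0=\phi(s_0)$ and $z_{t+1}=\hat f(z_t,a_t)$.

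- It is *$\varepsilon$-straight* if $v_a(z):=\hat f(z,a)-z$ is $\varepsilon$-Lipschitz for every $a$.
- It is *exact* if all rollouts lie in one bounded set and satisfy $\hat r(z_t,a_t)=r(s_t,a_t)$.

Let $D_\varepsilon$ be the least dimension of an exact $\varepsilon$-straight model, or $\infty$ if there is none.

Straightness implies
$$(1-\varepsilon)\|z-z'\|\le\|\hat f(z,a)-\hat f(z',a)\|\le(1+\varepsilon)\|z-z'\|.\tag{1}$$

The latent state may depend on the whole history, a possibility that Timor et al. also allow. This freedom is necessary. If $z_t=\phi(s_t)$ at all times, then (1) forbids every merge, and an action with a cycle of length $n\ge2$ forces $\varepsilon\ge2\sin(\pi/n)$ (Busenberg et al., 1989). A straight model must instead keep several latent copies of a true state. The next definition counts them.

**Definition 2 (merge rate).** For finite dynamics, set
$$N_0(s):=1,\qquad N_{t+1}(s'):=\max_{a}\sum_{s:\,f(s,a)=s'}N_t(s),\qquad N_t^*:=\max_sN_t(s).$$
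The *merge rate* is $h:=\lim_t\frac1t\log N_t^*$.

The recursion is monotone and homogeneous, so $1\le N^*_{t+u}\le N_t^*N_u^*$. Hence the limit exists and $N_t^*\ge e^{ht}$.

**Proposition 1 (Merging limits the imagination horizon).** *Consider a finite MDP. Choose $n_0$ and $\Gamma>0$ so that any two distinct states show a reward gap of at least $\Gamma$ by time $n_0$ under some common action sequence. Suppose that every rollout of an $\varepsilon$-straight model of dimension $D$ has $\|z_H\|\le B$ and reward error at most $\Gamma/3$ at all times $t\le H+n_0$. Then*
$$H\,(h-D\chi_-)\le D\log\!\left(1+\frac{6\cdot2^{n_0}BL_r}{\Gamma}\right).$$

*Proof.* See Appendix B.1. ∎

Below dimension $h/\chi_-$, the horizon therefore grows only logarithmically with the latent scale and the steepness of the reward model. Unbounded rollouts do not remove the obstruction. They satisfy $\|z_H\|=O((1+\varepsilon)^H)$, so accuracy at all horizons still requires $D\ge h/(\chi_++\chi_-)$.

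## 4 The latent dimension needed for straightening

**Theorem 1 (Straightening dimension of a finite MDP).** *For every finite MDP and every $0<\varepsilon<1$,*
$$\frac{h}{\chi_-}\;\le\;D_\varepsilon\;\le\;2\left\lfloor\frac{h}{\chi_+}\right\rfloor+2 .$$
*The model giving the upper bound has curvature loss $1-\cos\angle(z_{t+1}-z_t,\,z_{t+2}-z_{t+1})\le\varepsilon^2/2$ under every action sequence.*

*Proof.* See Appendices B.2–B.5. ∎

The numbers of states and actions enter only through $h$. Whether $h$ vanishes can be read from the transition graph. A *recurrent merge* consists of states $s\ne s'$ and an action $a$ such that $f(s,a)=f(s',a)$, with both $s$ and $s'$ reachable from this common successor.

**Corollary 1 (Dichotomy).** *A finite MDP without a recurrent merge has $D_\varepsilon\le2$ for every $\varepsilon$. Every other finite MDP has $D_\varepsilon=\Theta(1/\varepsilon)$.*

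*Proof.* See Appendix B.6. ∎

**Tracking by translations.** A translation has constant velocity. A small translation that depends on much coarser features of $z$ has nearly constant velocity. A straight model can therefore run a hierarchy of counters, each driven by those above it. Counters are commutative, however, and actions need not be. The following lemma bridges this gap.

A *$q$-ary cascade of depth $n$* has registers $x_1,\dots,x_n\in[q]:=\{1,\dots,q\}$. On each input, $x_j$ undergoes a permutation determined by the input and the old values $x_1,\dots,x_{j-1}$.

A cascade *tracks $\mathrm{Sym}(q)$ for $T$ steps* if it has a readout map and, for each $x\in[q]$, a starting configuration with the following property. After any inputs $g_1,\dots,g_t\in\mathrm{Sym}(q)$ with $0\le t\le T$, the readout is $g_t\cdots g_1x$.

**Lemma 1 (Binary cascades track all permutations).** *For $q\ge2$ and $T\ge1$, some binary cascade of depth at most $(\lceil\log_2(qT)\rceil+3)^{q-2}$ tracks $\mathrm{Sym}(q)$ for $T$ steps.*

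*Proof.* See Appendix B.2. ∎

**Discarding old counters.** The model starts a fresh block of counters every $T$ steps. Each block expands while in use, rotates into a second set of coordinates, and then contracts forever. By Lemma 1, tracking permutations adds only $\operatorname{polylog}T$ bits to a block. The remaining $hT$ nats, approximately, are due to merges and set the dimension.

**Removing the factor of two.** Blocks expand because each one must supply the starting state of the next. They can contract from the outset if they track the map from starting states to current states. These maps form the *transition monoid*: all compositions of the maps $f(\cdot,a)$, including the identity. Let $\bar h$ be the merge rate of the dynamics $g\mapsto f(\cdot,a)\circ g$ on this finite set.

**Theorem 2 (A contracting construction).** *Every finite MDP satisfies $D_\varepsilon\le\lfloor\bar h/\chi_-\rfloor+3$.*

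*Proof.* See Appendix B.7. ∎

### 4.1 Illustration: the price of a wall

A *room* is a grid $\prod_{i=1}^d\{1,\dots,n_i\}$ with all $n_i\ge3$. Each action takes one step along an axis, and a step into a wall leaves the state unchanged. The reward is the indicator of one goal cell. Let $\rho=(1+\sqrt5)/2$.

**Corollary 2 (Rooms).** *Every room, regardless of its size and number of axes, satisfies*
$$\frac{\log\rho}{\chi_-}\le D_\varepsilon\le\left\lfloor\frac{\log\rho}{\chi_-}\right\rfloor+3 .$$
*If steps wrap around instead of hitting walls, then $D_\varepsilon=2$.*

*Proof.* See Appendix B.8. ∎

| $\varepsilon$ | $0.1$ | $0.01$ | $0.001$ |
|---|---|---|---|
| $D_\varepsilon$ with walls | 5 to 7 | 48 to 50 | 481 to 483 |
| $D_\varepsilon$ with wraparound | 2 | 2 | 2 |

**Corollary 3 (Continuous contact).** *Let $\mathcal S=[0,1]$, $\mathcal A=[-1,1]$ and $r(s,a)=s$, and let $f(s,a)$ be $s+a$ clipped to $[0,1]$. Then $D_\varepsilon=\infty$ for every $\varepsilon<1$.*

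*Proof.* Restrict states and actions to multiples of $1/n$. An exact model remains exact for this reduced finite MDP. Every state is one step from $0$, and the action $-1$ sends every state to $0$. Thus $N_{t+2}(0)\ge(n+1)N_t(0)$. Theorem 1 gives $D_\varepsilon\ge\log(n+1)/(2\chi_-)$ for every $n$. ∎

## 5 Straightening chaotic dynamics

Timor et al. state their proposition for dynamics without actions, such as the closed loop of a fixed policy. In that setting we can allow any state space, provided the reward takes finitely many values.

Let $W_n$ be the number of possible reward strings of length $n$. This count is submultiplicative, so $h_{\mathrm{top}}:=\lim_n\frac1n\log W_n$ exists and $W_n\ge e^{nh_{\mathrm{top}}}$.

**Theorem 3 (Straightening dimension without actions).** *For a system with one action and finitely many reward values,*
$$\frac{h_{\mathrm{top}}}{\chi_+}+\frac{h_{\mathrm{top}}}{\chi_-}\;\le\;D_\varepsilon\;\le\;2\left\lfloor\frac{h_{\mathrm{top}}}{\chi_+}\right\rfloor+2 .$$
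*In particular, $D_\varepsilon=2h_{\mathrm{top}}/\varepsilon+O(1)$.*

*Proof.* See Appendix B.9. ∎

Here the factor of two is necessary. The model must magnify information about future rewards while shrinking information about past ones. For the doubling map with its leading binary digit as reward, $D_\varepsilon=(2\log2)/\varepsilon+O(1)$.

## 6 Discussion

Small curvature loss and Lipschitz velocity have very different costs. Adding a large, slowly rotating vector to fixed state labels makes the curvature loss arbitrarily small in the plane, for every finite MDP. Lipschitz velocity can require $\Theta(1/\varepsilon)$ dimensions for the same MDP.

Our results have two main limitations. First, the constructions minimize dimension at the expense of precision. The product of the latent radius and $L_r$ is finite but very large, so they do not by themselves tighten the return-error bound of Timor et al. Second, the exact leading constant for a general finite MDP remains open. It lies between $h$ and $\min(2h,\bar h)$.

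## Appendix A Additional related work

**Cascades and recoloring.** Cascades come from Krohn and Rhodes (1965). The moves in the proof of Lemma 1 are Kempe changes of a colored path, and their analysis follows the Towers of Hanoi recursion. For related actions on trees, see Grigorchuk and Šunić (2006) and Bondarenko (2014).

**Growth rates and symbolic coordinates.** Max–sum recursions like that of Definition 2 appear in entropy games (Asarin et al., 2016). Storing symbols in expanding and contracting coordinates is the idea behind Smale's horseshoe and the generalized shifts of Moore (1990).

## Appendix B Full proofs

We use two standard facts. A $\delta$-separated subset of a ball of radius $B$ in $\mathbb R^D$ has at most $(1+2B/\delta)^D$ points. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun, 1934).

### B.1 Proof of Proposition 1

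Put $\delta:=\Gamma/(3\cdot2^{n_0}L_r)$. Suppose two rollouts have $s_t\ne s'_t$ with $t\le H$, and continue both with actions that distinguish these states. Within $n_0$ steps their predicted rewards differ by at least $\Gamma/3$. By (1), $\|z_t-z_t'\|\ge\delta$.

We construct sets $Z_t(s)$ for $t\le H$. Each consists of $N_t(s)$ latent states that are reached at time $t$ with true state $s$ and are $\delta(1-\varepsilon)^t$-separated.

Start with $Z_0(s)=\{\phi(s)\}$. Given $s'$, let $a$ attain the maximum defining $N_{t+1}(s')$. By the first paragraph, the sets $Z_t(s)$ with $f(s,a)=s'$ are disjoint and their union is $\delta(1-\varepsilon)^t$-separated. By (1), its image under $\hat f(\cdot,a)$ can serve as $Z_{t+1}(s')$.

The packing bound now gives
$$e^{hH}\le N_H^*\le\left(1+\frac{2B}{\delta(1-\varepsilon)^H}\right)^D\le e^{DH\chi_-}\left(1+\frac{2B}\delta\right)^D.$$
Taking logarithms proves the claim. ∎

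### B.2 Proof of Lemma 1

For $q=2$, one register suffices. Let $q\ge3$ and $n:=\lceil\log_2(qT)\rceil+3$. We first track $\mathrm{Sym}(q)$ with a $(q-1)$-ary cascade of depth $n$.

*The cascade.* A *walk* is a sequence $c=(c_0,\dots,c_n)$ in $[q]$ whose consecutive entries differ. Configurations are walks with $c_0=1$. Register $j$ stores the rank of $c_j$ in $[q]\setminus\{c_{j-1}\}$.

Let $g_P$ be the transposition of a pair $P\subset[q]$. On input $g_P$, keep the longest prefix of $c$ that lies in $P$, which may be empty, and apply $g_P$ to all later entries.

The first entry after this prefix, if there is one, is fixed by $g_P$. The result is therefore a walk starting at $1$, and the update is an involution. Each prefix of the result depends only on the corresponding prefix of $c$. The update thus induces a bijection on prefixes of each length, so it is a cascade update.

For a general input, fix a factorization into fewer than $q$ transpositions and compose their updates. The readout is $c_n$.

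*A moving frame.* Let $g$ be the product of the transpositions applied so far, and put $e_j:=g^{-1}c_j$. Each transposition changes $e$ by a *move*: for some pair $P$, swap the two values of $P$ throughout the longest prefix lying in $P$, and leave the rest unchanged. Since $c_n=ge_n$, the readout is correct as long as $e_n$ has not changed.

For $j\ge1$, say that $e$ has *$j$-type* $P$ if $\{e_0,\dots,e_j\}$ is the pair $P$. If a move with pair $P$ changes $e_j$, the walk has $j$-type $P$ both before and after the move.

*Claim: passing from one $j$-type to a different one takes at least $2^{j-1}$ moves.*

This is clear for $j=1$. For $j\ge2$, take a shortest sequence of moves whose endpoints have different $j$-types, say $P$ and $P'$. No move in it changes $e_j$. Otherwise the two ends of that move would share a $j$-type differing from $P$ or from $P'$, which would give a shorter sequence.

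Thus $e_j$ has a constant value $x\in P\cap P'$. Since $P\ne P'$, some move changes $e_{j-1}$. Its pair $P''$ does not contain $x$, because $e_j$ stays fixed. The $(j-1)$-type therefore passes from $P$ to $P''\ne P$, and later from $P''$ to $P'\neq P''$. Each passage takes at least $2^{j-2}$ moves by induction. This proves the claim.

*Starting configurations.* Given $x\in[q]$, choose $y\notin\{1,x\}$ and $y'\notin\{1,y\}$. Let $c_0,\dots,c_{n-2}$ alternate between $1$ and $y'$, and set $c_{n-1}=y$ and $c_n=x$.

Just before the first move that changes $e_{n-1}$, the $(n-2)$-type contains $y$ and so differs from $\{1,y'\}$. At least $2^{n-3}\ge qT$ moves precede that move. A move that changes $e_n$ also changes $e_{n-1}$, so the readout is correct for $T$ inputs.

*Induction on $q$.* Each of the $n$ registers receives one element of $\mathrm{Sym}(q-1)$ per input. Replace it by a binary cascade that tracks $\mathrm{Sym}(q-1)$ for $T$ steps. Compute the input of this replacement from the original input and the readouts of the earlier replacements. The result is a binary cascade of depth at most $n\cdot n^{q-3}$. ∎

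### B.3 A code for one block

**Lemma 2.** *Consider finite dynamics with merge rate $h$. Fix an integer $k\ge1$ and reals $\kappa>0$ and $\nu>h/k$. For all large $T$, there is a map $X$ from histories of length at most $T$ to $\mathbb Z^k$, with $\|X\|\le e^{\nu T}$, such that histories $\omega,\omega'$ of equal length satisfy:*

*(a) if $X(\omega)=X(\omega')$, then $s(\omega)=s(\omega')$;*

*(b) if the length is less than $T$, then for every $a$,*
$$\bigl\|[X(\omega a)-X(\omega)]-[X(\omega'a)-X(\omega')]\bigr\|\le\kappa\,\|X(\omega)-X(\omega')\|.$$

*Proof.* Fix an integer $G\ge4+8/\kappa$. For $m\ge1$, let
$$\Omega:=\{(t,s,i):0\le t\le m,\ s\in\mathcal S,\ 1\le i\le N_t(s)\},\qquad q:=|\Omega|,\qquad Q:=k\lceil q^{1/k}\rceil .$$
Since $\frac1m\log q\to h$, we can fix $m$ with $\frac1m\log(GQ)<\nu$. Label the elements of $\Omega$ by distinct points of $\mathbb Z^k$ of norm at most $Q$.

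By Definition 2, each action $a$ admits an injection that sends every $(t,s,i)$ with $t<m$ to some $(t+1,f(s,a),i')$. Extend it to a permutation $\sigma_a$ of $\Omega$. Along a history, put
$$\Psi_t:=\sigma_{a_{t-1}}\cdots\sigma_{a_0},\qquad u_i:=\Psi_{im}^{-1}(0,s_{im},1).$$
For $im\le t\le(i+1)m$, the middle coordinate of $\Psi_tu_i$ is $s_t$.

We keep an ordered list of registers with values in $\mathbb Z^k$.

- *Counters.* Run $q$ copies of the cascade of Lemma 1 on the inputs $\sigma_{a_t}$, one from each point of $\Omega$. For each bit, in cascade order, store the number of times it has flipped, as a multiple of the first basis vector. These $\operatorname{polylog}T$ registers have norm at most $T$. Their parities determine the bits, and hence $\Psi_t$.
- *Labels.* Next, for $i=0,\dots,\lfloor T/m\rfloor$, keep a register that is zero before time $im$ and holds the label of $u_i$ from then on.

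The time and the registers determine $s_t$. Moreover, the increment of each register depends only on the time, the action and the earlier registers. For counters, this is the cascade property. For labels, it holds because at time $t=(i+1)m-1$ the element $u_{i+1}$ is determined by $a_t$, $\Psi_t$ and $u_i$.

Write the registers as $x_1,\dots,x_n$, with norm bounds $Q_j\in\{T,Q\}$. Set $w_n:=1$, $w_{j-1}:=GQ_jw_j$ and $X:=\sum_jw_jx_j$. A geometric sum gives
$$\sum_{i>j}w_iQ_i\le\frac{2w_j}{G}\qquad(0\le j\le n).$$
Hence $\|X\|\le w_0$. For large $T$,
$$\log w_0\le\operatorname{polylog}T+(T/m+1)\log(GQ)\le\nu T.$$

If two histories of equal length have identical registers, their states and increments agree. Otherwise, let $j$ be the first register in which they differ. Then
$$\|X(\omega)-X(\omega')\|\ge w_j(1-4/G)>0,$$
which proves (a). The increments of registers $1,\dots,j$ agree, and those of register $i>j$ differ by at most $4Q_i$. The left side of (b) is therefore at most $8w_j/G$. Since $8/(G-4)\le\kappa$, (b) follows. ∎

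### B.4 Two geometric lemmas

For a map $y$ on histories, two histories $\omega,\omega'$ and an action $a$, write
$$\Delta:=y(\omega)-y(\omega'),\qquad\Delta^+:=y(\omega a)-y(\omega'a).$$

**Lemma 3 (Adding a clock).** *Let $r$ be bounded, $D\ge2$, and $T>2\pi/\varepsilon$ an integer. Let $y$ be a bounded map from histories to $\mathbb R^D$. Suppose that for some $C$, all actions $a$, and all histories whose lengths are congruent modulo $T$,*
$$\|\Delta^+-\Delta\|\le\varepsilon\|\Delta\|,\qquad|r(s(\omega),a)-r(s(\omega'),a)|\le C\|\Delta\|.\tag{2}$$
*Then there is an exact $\varepsilon$-straight model of dimension $D$ with curvature loss at most $\varepsilon^2/2$.*

*Proof.* We may assume $C>0$. Let $c_t:=(\cos\frac{2\pi t}T,\sin\frac{2\pi t}T,0,\dots,0)$. For $\omega$ of length $t$, set $z(\omega):=y(\omega)+\Lambda c_t$.

For congruent lengths the added terms cancel. For incongruent lengths $t,t'$, we have $\|c_t-c_{t'}\|\ge2\sin(\pi/T)$ and
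$$\|(c_{t+1}-c_{t'+1})-(c_t-c_{t'})\|=2\sin(\pi/T)\,\|c_t-c_{t'}\|.$$
Now $2\sin(\pi/T)<\varepsilon$, and $y$ and $r$ are bounded. So for large $\Lambda$, the map $z$ satisfies (2) for all pairs of histories.

It follows that $z(\omega)\mapsto z(\omega a)-z(\omega)$ and $z(\omega)\mapsto r(s(\omega),a)$ are well defined, with Lipschitz constants at most $\varepsilon$ and $C$. Extend them to $\mathbb R^D$ to obtain $v_a$ and $\hat r(\cdot,a)$. Let $\phi$ be the restriction of $z$ to histories of length zero. The resulting model is exact and $\varepsilon$-straight.

As $\Lambda\to\infty$, its curvature loss tends uniformly to $2\sin^2(\pi/T)<\varepsilon^2/2$. ∎

The next lemma describes how blocks expand, rotate and contract. Fix $0<\varepsilon'<\varepsilon$, set $\lambda:=1+\varepsilon'$ and $J:=\lceil\pi/(2\varepsilon')\rceil$, and let $T>J$. For $u\in\mathbb Z$, define
$$p(u):=\begin{cases}\lambda^u,&u\le T,\\ \lambda^Te^{\mathrm i\pi(u-T)/(2J)},&T\le u\le T+J,\\ \mathrm i\,\lambda^{2T+J-u},&u\ge T+J.\end{cases}$$
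Then $|p(u+1)-p(u)|\le\varepsilon'|p(u)|$ for all $u$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$.

**Lemma 4 (Moving the blocks).** *Let $0\le\tau<T$, and let $d_j\in\mathbb Z^k$ satisfy $\|d_j\|\le2M$ for all $j\in\mathbb Z$. Put $\eta:=\lambda^{J-T}$, $\theta:=2M\eta/(1-\eta)$, and*
$$\Delta:=\sum_jp(\tau+jT)\,d_j,\qquad\dot\Delta:=\sum_j\bigl[p(\tau+1+jT)-p(\tau+jT)\bigr]d_j .$$
*If $\theta\le1/4$, then*
$$\|\dot\Delta\|\le\varepsilon'\,\frac{1+2\theta}{1-2\theta}\,\|\Delta\|,\qquad\lambda^\tau\|d_0\|\le2\|\Delta\|.$$

*Proof.* Write $p_j:=p(\tau+jT)$. We have $|p_{j+1}|\le\eta|p_j|$ for $j\ge1$. We also have $|p_{j-1}|\le\eta|p_j|$ for $j\le0$, and for $j=1$ when $\tau<J$. Select *leading* indices as follows.

- If $\tau<J$ and $d_1\ne0$, the only leading index is $1$.
- Otherwise, the leading indices are the largest $j\le0$ and the smallest $j\ge1$ with $d_j\ne0$, when they exist. In both sums, the first contributes a real vector and the second a purely imaginary vector. These contributions are orthogonal.

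Let $\beta$ be the norm of the leading part of $\Delta$. In either case, each leading term of $\Delta$ has norm at most $\beta$, and the leading part of $\dot\Delta$ has norm at most $\varepsilon'\beta$.

Nonzero integer vectors have norm at least one. The remaining terms of $\Delta$ therefore form at most two geometric tails, whose norms sum to at most $\theta\beta$ each. Consequently,
$$\|\Delta\|\ge(1-2\theta)\beta,\qquad\|\dot\Delta\|\le\varepsilon'(1+2\theta)\beta,\qquad\lambda^\tau\|d_0\|\le\beta .$$
Both claims follow. ∎

### B.5 Proof of Theorem 1

For the lower bound, let $H\to\infty$ in Proposition 1.

For the upper bound, set $k:=\lfloor h/\chi_+\rfloor+1$, so that $h/k<\chi_+$. Choose $\varepsilon'<\varepsilon$ and $\nu$ with $h/k<\nu<\log\lambda$, and put $\kappa:=(\varepsilon-\varepsilon')/8$. Take $X$ from Lemma 2 and $M:=e^{\nu T}$. Then $\theta\to0$ as $T\to\infty$.

For a history of length $t=nT+\tau$ with $0\le\tau<T$, define
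$$X_i:=X\bigl(s_{iT},a_{iT},\dots,a_{\min(t,(i+1)T)-1}\bigr)\quad(0\le i\le n),$$
and set $X_i:=0$ for all other $i$. Let
$$y:=\sum_ip(t-iT)\,X_i\in\mathbb C^k.$$
This map is bounded because $p$ is absolutely summable.

Compare this history with one of length $n'T+\tau$. Their difference $\Delta$ has the form in Lemma 4, with $d_j=X_{n-j}-X'_{n'-j}$. If their current states differ, then $d_0\ne0$ by Lemma 2(a), so $\|\Delta\|\ge1/2$. This gives the reward condition in (2).

Appending an action advances every weight and updates the current block. If $\tau=T-1$, it also creates a block that depends only on the new state and has weight $p(0)=1$. Hence
$$\Delta^+-\Delta=\dot\Delta+\lambda^{\tau+1}\xi+\xi',$$
where $\|\xi\|\le\kappa\|d_0\|$ by Lemma 2(b), and $\xi'$ is the difference of the new blocks.

The term $\xi'$ vanishes unless $\tau=T-1$ and the current states differ. In that case $d_0\neq0$, so
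$$\|\xi'\|\le2M\le\theta\lambda^{T-1}\le\theta\lambda^\tau\|d_0\|.$$
Lemma 4 now yields
$$\|\Delta^+-\Delta\|\le\left(\varepsilon'\frac{1+2\theta}{1-2\theta}+4\kappa+2\theta\right)\|\Delta\|\le\varepsilon\|\Delta\|$$
for large $T$. Lemma 3 gives the required model in dimension $2k$. ∎

### B.6 Proof of Corollary 1

Suppose $s\ne s'$ merge into $x$ and are reachable from $x$ in $i$ and $j$ steps. The inequality $N_{t+1}(f(u,a))\ge N_t(u)$ holds for all states $u$ and actions $a$. Hence
$$N_{t+1}(x)\ge N_t(s)+N_t(s')\ge N_{t-i}(x)+N_{t-j}(x)\qquad(t\ge\max(i,j)).$$
Also $N_t(x)\ge1$ for all $t$, because $x$ lies on a cycle. Thus $N_t(x)$ grows exponentially and $h>0$.

Now suppose there is no recurrent merge. A state in a strongly connected component $K$ then has at most one predecessor in $K$ under each action. So $\max_KN_{t+1}$ exceeds $\max_KN_t$ by at most the sum of $N_t$ over the components upstream of $K$. Induction over the components shows that $N_t^*$ grows at most polynomially, so $h=0$.

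Apply Theorem 1 in both cases. ∎

### B.7 Proof of Theorem 2

Set $k:=\lfloor\bar h/\chi_-\rfloor+1$. Choose $\varepsilon'<\varepsilon$ and $\nu$ with $\bar h/k<\nu<-\log\mu$, where $\mu:=1-\varepsilon'$. Put $\kappa:=(\varepsilon-\varepsilon')/8$ and apply Lemma 2 to the transition monoid.

For a history of length $t=nT+\tau$, let $\bar X_i$ encode the actions taken so far in block $i$, starting from the identity map. Number the states $1,\dots,M$, where $M:=|\mathcal S|$. Define
$$y_1:=\sum_{i=0}^n\mu^{t-iT}\bar X_i\in\mathbb R^k,\qquad y_2:=\sum_{i=0}^np(t-iT)\,s_{iT}\in\mathbb C,$$
and let $y:=(y_1,\delta y_2)$ with $\delta:=\kappa\mu^T/(2M)$. This map is bounded.

For two histories of congruent lengths, let $\Delta_1,\Delta_2$ be the differences of $y_1,y_2$. Let $\bar d_0$ be the difference of their current block codes, and $d_0$ the difference of the starting states of those blocks.

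*First component.* Since $e^{\nu T}\mu^T\to0$, older blocks contribute at most $\mu^\tau/2$ to $\Delta_1$ for large $T$. Thus $\mu^\tau\|\bar d_0\|\le2\|\Delta_1\|$. A newly created block is the same for both histories, so Lemma 2(b) gives
$$\|\Delta_1^+-\Delta_1\|\le\varepsilon'\|\Delta_1\|+\mu^{\tau+1}\kappa\|\bar d_0\|\le(\varepsilon'+2\kappa)\|\Delta_1\|.$$

*Separation.* The current block code and its starting state determine the current state. If the current states differ, then $d_0\ne0$ or $\bar d_0\ne0$. By Lemma 4 and the preceding paragraph, $\|\Delta\|\ge\min(\delta,\mu^T)/2$. This gives the reward condition in (2).

*Second component.* We have $\Delta_2^+-\Delta_2=\dot\Delta_2+\xi'$. Here $|\xi'|\le M$, and $\xi'=0$ unless $\tau=T-1$ and the current states differ. Suppose $\xi'\neq0$.

- If $d_0\ne0$, then $|\xi'|\le2\theta|\Delta_2|$, as in Appendix B.5.
- If $\bar d_0\ne0$, then $\delta|\xi'|\le\kappa\mu^T/2\le\kappa\|\Delta_1\|$.

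Since $\theta\to0$, for large $T$ we have $\delta|\xi'|\le\kappa\|\Delta\|$ and, by Lemma 4, $|\dot\Delta_2|\le(\varepsilon'+2\kappa)|\Delta_2|$.

The two components are orthogonal, so $\|\Delta^+-\Delta\|\le(\varepsilon'+3\kappa)\|\Delta\|\le\varepsilon\|\Delta\|$. Lemma 3 gives a model of dimension $k+2$. ∎

### B.8 Proof of Corollary 2

*The room is reduced.* Given $s\ne s'$, assume that $s$ is no farther from the goal than $s'$, and follow a shortest path from $s$ to the goal. If these actions also brought $s'$ to the goal, none of its steps could be blocked. The two displacements would then agree, forcing $s=s'$.

*Lower bound.* Let $x$ be a cell at a wall and $x'$ its neighbor away from that wall. Then
$$N_{t+1}(x)\ge N_t(x)+N_t(x')\ge N_t(x)+N_{t-1}(x).$$
Hence $h\ge\log\rho$, and Theorem 1 applies.

*Upper bound.* By Theorem 2, it suffices to show $\bar h\le\log\rho$. Suppose a positive weight $V$ on the monoid satisfies
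$$\sum_{g:\,f(\cdot,a)\circ g=g'}V(g)\le cV(g')\qquad\text{for all }a,g'.\tag{3}$$
Induction in Definition 2 then gives $N_t\le c^tV/\min V$, so $\bar h\le\log c$. The monoid of a room is the product of the monoids of its axes, and each action changes one factor. By multiplying weights, it is enough to establish (3) for one axis.

On one axis, the image of every $g$ is an interval. Call its size the *rank* of $g$. For $0<\zeta<1$, set $V(g):=\zeta^{\operatorname{rank}g-1}$, except that the two constant maps onto end cells have weight $\rho$.

Every predecessor of $g'$ has rank at least that of $g'$. Those of strictly greater rank contribute at most $C\zeta V(g')$ to (3), where $C$ is the size of the monoid. For predecessors of equal rank there are three cases.

- If the rank is at least two, the action is injective on the image of $g$. That interval must omit the blocked cell, so the action shifts it. Thus $g'$ determines $g$, and the contribution is at most $V(g')$.
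- If $g'$ is constant at an end cell, the contribution is at most $\rho+1=\rho V(g')$.
- If $g'$ is constant at an interior cell, the contribution is at most $\rho=\rho V(g')$.

So (3) holds with $c=\rho+C\zeta$. Let $\zeta\to0$.

*Wraparound.* The actions are permutations, so $D_\varepsilon\le2$ by Corollary 1. In dimension one, $\hat f(\cdot,a)$ is increasing. A bounded rollout under a repeated action then converges, and so do its predicted rewards. The true rewards from the goal are periodic and nonconstant, so $D_\varepsilon\ne1$. ∎

### B.9 Proof of Theorem 3

*Lower bound.* We may assume there are at least two reward values. Let $\Gamma$ be the least gap between them, and let $B$ bound the rollouts of an exact model of dimension $D$. For $x>0$, put $n_\pm:=\lfloor x/\chi_\pm\rfloor$, and choose one rollout for each reward string of length $n_-+n_++1$.

Any two chosen rollouts are at least $\Gamma/L_r$ apart at some time in $[0,n_-+n_+]$. Using the left inequality of (1) if that time precedes $n_-$, and the right inequality otherwise, they are at least $e^{-x}\Gamma/L_r$ apart at time $n_-$. Therefore
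$$e^{h_{\mathrm{top}}(n_-+n_++1)}\le\left(1+2BL_re^x/\Gamma\right)^D.$$
Take logarithms, divide by $x$, and let $x\to\infty$.

*Upper bound.* Set $k:=\lfloor h_{\mathrm{top}}/\chi_+\rfloor+1$, and choose $\varepsilon'<\varepsilon$ and $\nu$ with $h_{\mathrm{top}}/k<\nu<\log\lambda$. For large $T$, the reward strings of length $T$ can be given distinct labels in $\mathbb Z^k$ of norm at most $M:=e^{\nu T}$.

For every $i\ge0$, let $X_i$ be the label of the rewards at times $iT,\dots,(i+1)T-1$. The initial state determines all these labels. Define the bounded map
$$y:=\sum_{i\ge0}p(t-iT)\,X_i .$$
No block is ever updated or created. So $\Delta^+-\Delta=\dot\Delta$ for histories of congruent lengths, and different current rewards imply $d_0\ne0$. Since $\theta\to0$, Lemma 4 gives both conditions in (2) for large $T$. Lemma 3 then gives a model of dimension $2k$. ∎
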